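# On the Complexity of Prices in Ascending Vickrey Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The primal-dual auction of de Vries, Schummer and Vohra reaches the Vickrey–Clarke–Groves (VCG) outcome for bidders with gross substitutes valuations, but it quotes each bidder a separate price for every bundle of the $m$ objects. We ask when such prices can be avoided. For two or three bidders with integer-valued gross substitutes valuations, we construct an ascending auction that ends at the VCG payments and whose price lists have $O(m^2)$ affine pieces. For five or more such bidders, we prove that price lists of complexity $2^{\Omega(m)}$ are necessary. The lower bound holds for every deterministic auction that raises non-negative prices in response to past demand reports and keeps the empty bundle free. It allows arbitrary final discounts, unlimited rounds, and payment errors up to a small constant fraction of the largest value. The case of four bidders remains open.

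Keywords: Vickrey auctions, ascending auctions, combinatorial auctions, gross substitutes, price complexity, matroids

## 1 Introduction

Much of the appeal of the English auction is that a bidder only has to watch one rising price. With heterogeneous objects, the known ascending implementations of the Vickrey outcome ask far more of him. The main theorem of de Vries, Schummer and Vohra (2007, Theorem 4) states that their primal-dual (PD) auction ends at the VCG payments whenever the value of a coalition is submodular in its members. This covers all gross substitutes (GS) valuations (Ausubel and Milgrom, 2002). The auction does so, however, by maintaining $2^m$ prices for each bidder.

Anonymous item prices cannot do the same job (Gul and Stacchetti, 2000), and de Vries et al. ask whether personalized item prices can. Between item prices and unrestricted bundle prices lie many other languages, such as quantity discounts, low-degree polynomials and menus of two-part tariffs. We ask whether any compact language is enough.

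### How Rich Must Prices Be?

We measure the complexity of an auction by the number of bits needed to tell a bidder which bundles cost less than a given amount. This is $O(m^2)$ for item prices. For the PD auction it is at least $2^m/\mathrm{poly}(m)$, even with two GS bidders. On the domain of integer-valued GS valuations, we prove the following.

1. With two or three bidders, an ascending auction of complexity $O(m^4)$ ends at the VCG outcome (Theorem 1). Like the PD auction, it starts at zero, follows a single price path, collects demand sets, and charges its final prices.

2. With any number of bidders, polynomial complexity suffices to assign the objects efficiently and charge one designated bidder his VCG payment (Theorem 2).

3. With five or more bidders, an ascending auction needs complexity $2^{\Omega(m)}$ even to approximate the VCG payments of two designated bidders (Theorem 3). Here prices must be non-negative, leave the empty bundle free, and depend only on past reports.

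The first result strengthens the theorem of de Vries et al. for up to three GS bidders. The third shows that from five bidders on, their prices are optimal up to the constant in the exponent. Table 1 places the results in the literature.

| Prices on one ascending path | GS bidders | VCG payments | Source |
|---|---|---|---|
| Anonymous item prices | unrestricted number | impossible | Gul and Stacchetti (2000) |
| Personalized item prices, or anonymous bundle prices | unrestricted number | impossible for primal-dual auctions | Mishra (2004) |
| Personalized bundle prices | any number | possible | de Vries et al. (2007) |
| $O(m^2)$ affine pieces per bidder | at most 3 | possible | Theorem 1 |
| Any language of complexity $2^{o(m)}$ | at least 5 | impossible, even with discounts | Theorem 3 |

Table 1: Price languages for ascending Vickrey auctions.

### Related Work

Blumrosen and Nisan (2005, 2010) study what ascending auctions can learn when prices are additive or anonymous. Our lower bound imposes neither restriction. Lamy (2012) gives impossibility results for bidders who are not substitutes. Mishra and Parkes (2007) reach the VCG outcome for general valuations by granting discounts from the final prices; Theorem 3 covers auctions of that kind.

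Compact prices are available in other formats. Ausubel (2006) uses $n+1$ paths of item prices for $n$ bidders, and Baranov (2018) supplements demand reports with marginal value queries. Lahaie and Lubin (2025) merge several paths by quoting the minimum of affine functions, one for each economy. We borrow that device, together with Ausubel's idea of crediting bidders, in Section 3. By Theorem 3, a minimum of a few affine functions cannot serve the whole GS domain while also ascending and keeping the empty bundle free.

Our hard valuations are built from the matroids of Balcan and Harvey (2018). The argument that some bidder must be examined before it is known what to ask him is similar in spirit to the lower bounds of Dobzinski, Nisan and Oren (2014) for simultaneous protocols and of Dobzinski, Ron and Vondrák (2022) for dominant-strategy mechanisms. Our auctions are fully interactive and face no incentive constraint. The obstacle is the monotonicity of prices.

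## 2 The Model

There is a set $N$ of $n$ bidders and a set $G$ of $m$ objects. Each valuation $v_j:2^G\to\mathbb Z_+$ is non-decreasing, with $v_j(\emptyset)=0$, and payoffs are quasi-linear. Let $V(K)$ be the largest total value obtainable by assigning disjoint bundles to the bidders in $K\subseteq N$. A VCG outcome is an efficient assignment together with payments that leave each bidder $j$ the payoff $V(N)-V(N\setminus j)$.

A *price list* is a function $p:2^G\to\mathbb R_+$ with $p(\emptyset)=0$. Facing $p$, bidder $j$ *demands* the bundles that maximize $v_j(S)-p(S)$, and the maximum is his *surplus*. Bidders report their entire demand sets truthfully.

**Definition 1** An **ascending auction** on a domain of profiles assigns to each profile $v$ an outcome (an assignment and payments) and price lists $P^v_j(t)$, for $j\in N$ and $t\in[0,1]$. Every price is non-decreasing and right-continuous in $t$. Say that $v'$ *agrees with $v$ at time $t$* if, for each $j$, the valuations $v_j$ and $v'_j$ have the same demand set at $P_j^v(t)$. We require:

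- (A1) If $v'$ agrees with $v$ at all times before $t$, then $P^{v'}=P^v$ on $[0,t]$.
- (A2) If $v'$ agrees with $v$ at all times, then $v$ and $v'$ have the same outcome.

The auction **charges its final prices** if each bidder receives a bundle he demands at time 1 and pays its price.

Auctions in discrete rounds are included, by starting round $r=0,1,\dots$ at time $1-2^{-r}$. Definition 1 is more permissive than Definition 8 of de Vries et al. in allowing arbitrary payments. It is stricter in normalizing prices and in requiring, through (A1), that prices not anticipate future reports. The PD auction meets both requirements, and our lower bound uses both.

**Definition 2** A **budget set** of an auction is a family $\{S\subseteq G: p(S)<\theta\}$, where $\theta\in\mathbb R$ and $p$ is a list that the auction shows to some bidder at some time on some profile. The **complexity** $\kappa$ of the auction is the base-2 logarithm of its number of budget sets.

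Always $\kappa\le 2^m$. Compact languages have small complexity.

**Lemma 1** *(a) If all lists lie in a linear space of dimension $D$, then $\kappa\le (D+1)(m+2)$. (b) If all lists arise by applying a fixed formula of maxima and minima to $k$ affine functions of the bundle, then $\kappa\le k(m+2)^2$. (c) If all lists can be encoded in $b$ bits, then $\kappa\le b+m+1$.*

**Proof** In (a), a budget set is determined by the signs of $2^m$ linear forms in $(p,\theta)\in\mathbb R^{D+1}$. There are at most $(2^{m+1}+1)^{D+1}$ sign patterns. In (b), a budget set is a fixed combination, by unions and intersections, of $k$ sets counted in (a) with $D=m+1$. In (c), each list has at most $2^m+1$ budget sets. ∎

We use the following characterization of the gross substitutes condition of Kelso and Crawford (1982).

**Fact 1** (Reijnierse et al., 2002; Fujishige and Yang, 2003) *A valuation $v$ is GS if and only if, whenever the objects named are distinct and lie outside $T$,*

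$$
\begin{aligned}
v(T+a+b)+v(T)&\le v(T+a)+v(T+b),\\
v(T+a+b)+v(T+c)&\le\max\{v(T+a+c)+v(T+b),\ v(T+b+c)+v(T+a)\}.
\end{aligned}\tag{1}
$$

Matroid rank functions satisfy (1) (Murota, 2003). By inspection, (1) is preserved under positive scaling, adding an affine function, adding a concave function of $|T|$, and introducing objects that never affect the value.

The PD auction has exponential complexity on this domain. Let $v_1$ be a matroid rank function, and let Bidder 2 be additive with value 2 per object. Bidder 1's VCG payoff is zero, so his final PD list is $v_1$ itself. One of its budget sets consists of the non-spanning sets, which determine the matroid. Knuth's (1974) count of matroids then gives $\kappa=\Omega(2^m/m^{3/2})$.

## 3 An Auction with Compact Prices

In this section all valuations are GS. The auctioneer runs item-price "clocks" for several coalitions, and shows each bidder a single list derived from them.

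### 3.1 Clocks

Demand reports reveal only differences in value, so we work with losses. For $q\in\mathbb Z^G$, write $q(S)=\sum_{a\in S}q_a$ and define

$$
\begin{aligned}
f_j(S)&=v_j(G)-v_j(S), & e_j(q)&=\min_S\,[f_j(S)+q(S)],\\
C(K)&=\sum_{j\in K}v_j(G)-V(K), & \Lambda_K(q)&=\sum_{j\in K}e_j(q)-q(G).
\end{aligned}
$$

Let $D_j(q)$ be the set of minimizers in $e_j(q)$. The number $C(K)$ is the least total loss of an assignment to $K$, and $C(\{j\})=0$. Using an efficient assignment to bound each $e_j$ gives

$$\Lambda_K(q)\le C(K)\qquad\text{for } q\ge0. \tag{2}$$

Following Eickhoff et al. (2023), a **$K$-cover** at $q$ is a tuple $(S_j)_{j\in K}$ with $S_j\in D_j(q)$ and $\bigcup_j S_j=G$. We need two standard results of discrete convex analysis.

**Fact 2** (Murota, 2003; Ausubel, 2006; Shioura, 2017) *Each $e_j$ is supermodular on $\mathbb Z^G$. For all $q,q'\in\mathbb Z^G$ and $X\subseteq G$,*

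$$e_j(q)+e_j(q')\le e_j\big(\lceil \tfrac{q+q'}2\rceil\big)+e_j\big(\lfloor \tfrac{q+q'}2\rfloor\big),$$

$$e_j(q+1_X)=e_j(q)+\min_{S\in D_j(q)}|S\cap X|,\qquad e_j(q-1_X)=e_j(q)-\max_{S\in D_j(q)}|S\cap X|.$$

Thus $\delta(X)=\Lambda_K(q+1_X)-\Lambda_K(q)$ is the excess demand of $K$ for $X$. It is supermodular, so it has a unique inclusion-minimal maximizer.

Each $D_j(q)$ is the set of integer points of an integral generalized polymatroid. The next fact is the formula for intersecting their sum with the box $\{z\ge 1_G\}$, rewritten using Fact 2.

**Fact 3** (Frank and Tardos, 1988; Murota, 2003) *A $K$-cover at $q$ exists if and only if $\Lambda_K(q-1_X)\le\Lambda_K(q)$ for all $X\subseteq G$. In that case, for every $X$,*

$$\min_{K\text{-covers}}\ \sum_{j\in K}|S_j\cap X|-|X|=\max_{Y\subseteq X}\delta(Y). \tag{3}$$

**Definition 3** The **$K$-clock** starts at an integer vector $q\ge0$ that admits a $K$-cover. If $\max\delta=0$, it stops. Otherwise it moves to $q+1_X$, where $X$ is the minimal maximizer of $\delta$, and repeats.

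This is the price adjustment of Gul and Stacchetti (2000) and Ausubel (2006). What matters here is that it can be run from knowledge of the covers alone. A bound of the type in part (c) below appears in Shioura (2017).

**Lemma 2** *(a) The set of $K$-covers at $q$ determines the clock's next action and the resulting change in each $e_j$, $j\in K$. The new vector again admits a $K$-cover.*

*(b) The clock stops after at most $C(K)$ moves. Then $\Lambda_K(q)=C(K)$, some cover is a partition of $G$, and any such cover is efficient for $K$.*

*(c) The moves split into at most $(|K|-1)m^2$ consecutive runs. Within a run, $X$ is constant and each $e_j$, $j\in K$, changes at a constant rate.*

**Proof** (a) The right side of (3) has the same maximum and the same minimal maximizer $X$ as $\delta$, and the left side depends only on the covers. At this $X$, a cover attaining the minimum in (3) satisfies
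$$\sum_j|S_j\cap X|=\delta(X)+|X|=\sum_j\min_{S\in D_j(q)}|S\cap X|.$$
So each $S_j$ attains its own minimum. By Fact 2, $e_j$ increases by $|S_j\cap X|$ and $S_j\in D_j(q+1_X)$.

(b) Wherever a cover exists, $\Lambda_K(q)=\sum_j f_j(S_j)+\sum_j q(S_j)-q(G)\ge0$. Each move raises $\Lambda_K$ by at least one, so (2) bounds the number of moves. At the stop, (3) with $X=G$ yields a cover that is a partition. For such a cover $\Lambda_K(q)=\sum_jf_j(S_j)\ge C(K)$, and (2) forces equality.

(c) Suppose the clock moves from $q$ by $1_X$ and then by $1_Y$, raising $\Lambda_K$ by $\gamma$ and then by $\gamma'$. With $\delta$ evaluated at $q$, the midpoint inequality of Fact 2 gives
$$\gamma+\gamma'\le\delta(X\cup Y)+\delta(X\cap Y)\le2\gamma .$$
Hence $\gamma'\le\gamma$. If $\gamma'=\gamma$, then $X\cap Y$ maximizes $\delta$, so $X\subseteq Y$. Since $1\le\gamma\le(|K|-1)m$ and $X\neq\emptyset$, there are at most $(|K|-1)m^2$ maximal runs with constant $(\gamma,X)$. Along a run the functions $e_j$ are concave and their sum is affine, so each is affine. ∎

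**Lemma 3** *If $q'$ and $q''$ admit $K$-covers, so does their componentwise maximum $q=q'\vee q''$.*

**Proof** Let $z$ be an integer vector with $q-1_G\le z\le q$. Then $z\wedge q'=q'-1_Y$ for some $Y$. By supermodularity and Fact 3,
$$\Lambda_K(z\vee q')-\Lambda_K(z)\ge\Lambda_K(q')-\Lambda_K(z\wedge q')\ge0 .$$
Applying the same argument to $z\vee q'$ and $q''$ gives $\Lambda_K(q)\ge\Lambda_K(z)$. Now use Fact 3. ∎

### 3.2 Tariffs

For $j\in K$ and $q\ge0$, define the **tariff**

$$\tau_j^{K,q}(S)=q(S)-\big[C(K\setminus j)-\Lambda_{K\setminus j}(q)\big].$$

It charges item prices less a personal credit, which is non-negative by (2). From the definition of $e_j$,

$$f_j(S)+\tau_j^{K,q}(S)\ge\Lambda_K(q)-C(K\setminus j),\quad\text{with equality if and only if } S\in D_j(q). \tag{4}$$

Credits can grow as a clock advances, so tariffs need not ascend. We obtain ascending prices by taking the maximum of past tariffs. This could overprice a bundle about which the auctioneer later needs to hear. The next lemma rules that out for the bundles in a cover.

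**Lemma 4** *Let $(S_i)_{i\in K}$ be a $K$-cover at $q$, let $j\in K$, and let $0\le q'\le q$.*

*(a) We have $\tau_j^{K,q'}(S_j)\le\tau_j^{K,q}(S_j)$.*

*(b) Let $K=\{j,k,l\}$, and suppose $\Lambda_{\{k,l\}}(q'')=C(\{k,l\})$ for some $0\le q''\le q$. Then $\tau_j^{\{j,k\},q'}(S_j)\le\tau_j^{K,q}(S_j)$.*

**Proof** (a) Since $e_i(q')\le f_i(S_i)+q'(S_i)$,

$$\tau_j^{K,q'}(S_j)+C(K\setminus j)\le\sum_{i\in K\setminus j}f_i(S_i)+\sum_{i\in K}q'(S_i)-q'(G), \tag{5}$$

with equality when $q'=q$. The right side is non-decreasing in $q'$ because the bundles cover $G$.

(b) Put $U=S_k\cup S_l$ and $W=S_k\cup(G\setminus S_l)$. Then $S_j\cup U=G$, $W\cup S_l=G$ and $W\cap S_l=S_k\cap S_l$. Therefore

$$
\begin{aligned}
\tau_j^{\{j,k\},q'}(S_j)&=q'(S_j)+e_k(q')-q'(G)\le f_k(U)+q'(S_j\cap U),\\
C(\{k,l\})&=e_k(q'')+e_l(q'')-q''(G)\le f_k(W)+f_l(S_l)+q''(S_k\cap S_l).
\end{aligned}
$$

As $U\cap W=S_k$ and $U\cup W=G$, submodularity of $v_k$ gives $f_k(U)+f_k(W)\le f_k(S_k)$. Also $q(S_j\cap U)+q(S_k\cap S_l)=\sum_{i\in K}q(S_i)-q(G)$. Add the two displayed inequalities and use $q',q''\le q$. This bounds $\tau_j^{\{j,k\},q'}(S_j)+C(\{k,l\})$ by the right side of (5) at $q$, which equals $\tau_j^{K,q}(S_j)+C(\{k,l\})$. ∎

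The following lemma lets the auctioneer read the covers from the reports.

**Lemma 5** *Let $q\ge 0$ admit a $K$-cover. Suppose bidder $j\in K$ faces a list $p_j$ such that*

*(i) $f_j(S)+p_j(S)\ge\Lambda_K(q)-C(K\setminus j)$ for all $S$, and*

*(ii) $p_j(S_j)\le\tau_j^{K,q}(S_j)$ for every $K$-cover at $q$.*

*Call $S$* marked *if $j$ demands it and $p_j(S)=\tau_j^{K,q}(S)$. Then $\min(f_j+p_j)=\Lambda_K(q)-C(K\setminus j)$, bidder $j$'s bundle in every cover is marked, and every marked bundle lies in $D_j(q)$.*

**Proof** By (4) and (ii), bidder $j$'s bundle in a cover attains the bound in (i), with equality in (ii). This proves the first two claims. A marked bundle then gives equality in (4), which proves the third. ∎

When (i) and (ii) hold for all $j\in K$, the $K$-covers are exactly the tuples of marked bundles whose union is $G$.

### 3.3 The Auction

**Definition 4** For $n=3$, the **Tariff Auction** has three stages. Demand sets are collected in every round.

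1. *Pairs.* Start a clock at $q^K=0$ for each pair $K$. For $j\in K$, let $p_j^K$ be the maximum of $\tau_j^{K,q}$ over the vectors $q$ visited so far by that clock. Bidder $j$ faces the minimum of $p_j^K$ over his pairs that are still running. When his last pair stops, his list stays as it is. In each round, take a running pair with the least $\Lambda_K(q^K)$ and perform its clock's next action.

2. *Calibration.* Let $p_j^\circ$ be the lists at the end of Stage 1, and let $\bar q$ be the componentwise maximum of the three final clock vectors. Bidder $j$ faces $p_j(S)=\max\{p_j^\circ(S),\bar q(S)-\alpha_j\}$, where initially $\alpha_j=\bar q(G)$. Write $d_j=\min(f_j+p_j)$. Call $j$ *tight* if every bundle $S$ he demands costs $\bar q(S)-\alpha_j$. If some bidder $j$ is not tight, lower $\alpha_j$ by one. If all are tight, compute
$$\underline\Lambda=\min_j\,[d_j+C(N\setminus j)],\qquad \overline\Lambda=\sum_j(d_j+\alpha_j)-\bar q(G).$$
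If these are equal, go to Stage 3. Otherwise lower $\alpha_j$ by one for a bidder attaining the minimum.

3. *All bidders.* Run the $N$-clock from $\bar q$. Bidder $j$ faces the maximum of $p_j^\circ$ and the tariffs $\tau_j^{N,q}$ at the vectors visited so far. When the clock stops, assign a cover that partitions $G$ and charge the current prices.

For $n=2$, run Stage 1 with the single pair and conclude in the same way.

**Theorem 1** *Let $n\in\{2,3\}$, and let all valuations be GS with integer values at most $M\geq 1$. The Tariff Auction is an ascending auction that starts at zero prices, charges its final prices, and reaches a VCG outcome in $O(M)$ rounds. Each of its lists is the minimum of at most two functions, each a maximum of at most $3m^2+2$ affine functions. Its complexity is therefore $O(m^4)$, independently of $M$.*

**Proof** We show that each stage can be carried out from the reports, and then check the outcome and the lists.

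*Stage 1.* Initially $e_j(0)=0$, the tuple $(G,G)$ is a cover, and all tariffs are zero. Let $K$ be the pair chosen in some round, and let $j\in K$. For each running pair $K'\ni j$, (4) gives
$$f_j+p_j^{K'}\ge\Lambda_{K'}(q^{K'})\ge\Lambda_K(q^K).$$
So condition (i) of Lemma 5 holds. Condition (ii) follows from $p_j\le p_j^K$ and Lemma 4(a). The auctioneer thus learns the $K$-covers, and by Lemma 2(a) can advance the clock and update the tariffs.

At the end of the stage she knows $C(K)$ for each pair. She also knows $\min(f_j+p_j^\circ)$, which equals $C(K)$ for $j$'s last pair $K$.

*Stage 2.* A cover for a pair extends to an $N$-cover by adding any bundle in the third bidder's $D_j(q)$. By Lemma 3, $\bar q$ admits an $N$-cover. Let
$$\alpha_j^*=C(N\setminus j)-\Lambda_{N\setminus j}(\bar q),$$
so that $\bar q(S)-\alpha_j^*=\tau_j^{N,\bar q}(S)$. We have $\alpha^*_j\ge0$ by (2). We also have $\alpha_j^*\le\bar q(G)$, because
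$$\sum_{i\ne j}e_i(\bar q)\ge\sum_{i\ne j}e_i(q^{N\setminus j})\ge C(N\setminus j).$$
We claim that the stage maintains $\alpha\ge\alpha^*$ and ends with $\alpha=\alpha^*$.

All prices and values are integers. Lowering $\alpha_j$ by one therefore raises $d_j$ by one if $j$ is tight, and leaves $d_j$ unchanged otherwise. In particular, the auctioneer always knows $d_j$.

At $\alpha_j=\alpha_j^*$, Lemma 5 applies by (4) and Lemma 4(b), and gives
$$d_j=\Lambda_N(\bar q)-C(N\setminus j)=e_j(\bar q)-\alpha_j^*. \tag{6}$$
Bidder $j$ is then tight. Indeed, any $S$ he demands satisfies
$$d_j=f_j(S)+p_j(S)\ge f_j(S)+\bar q(S)-\alpha_j^*\ge d_j.$$

Now suppose $\alpha\ge\alpha^*$. A bidder who is not tight has $\alpha_j>\alpha_j^*$, so lowering $\alpha_j$ is safe. Suppose instead that all bidders are tight. By (6), $d_j+C(N\setminus j)\le\Lambda_N(\bar q)$. By tightness, this inequality is strict exactly when $\alpha_j>\alpha_j^*$. Moreover $d_j+\alpha_j\ge e_j(\bar q)$, so
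$$\underline\Lambda\le\Lambda_N(\bar q)\le\overline\Lambda .$$
If $\alpha=\alpha^*$, both are equalities by (6), and the stage ends. If not, the first is strict, and a bidder attaining $\underline\Lambda$ has $\alpha_j>\alpha_j^*$. This proves the claim. At the end, the auctioneer knows $e_j(\bar q)=d_j+\alpha_j$.

*Stage 3.* The first lists of this stage are the last lists of Stage 2. In each round, condition (i) of Lemma 5 follows from (4), and condition (ii) from the two parts of Lemma 4. So the clock can be run and the tariffs computed.

*Outcome.* For either value of $n$, the auction ends when the $N$-clock stops. By Lemma 2(b) the assignment $(S_j)$ is efficient. By Lemma 5, bidder $j$ demands $S_j$, and $f_j(S_j)+p_j(S_j)=C(N)-C(N\setminus j)$. His payoff is
$$v_j(G)-C(N)+C(N\setminus j)=V(N)-V(N\setminus j).$$

*Lists.* A list changes only by adding or raising a term of a maximum, or by dropping a term of a minimum. Hence prices ascend. Every maximum includes the zero tariff, and every affine piece is non-positive at $\emptyset$. Hence lists are non-negative and vanish at $\emptyset$.

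By Lemma 2(c), a tariff varies affinely along a run. Only the endpoints of completed runs and the current vector can therefore matter in a maximum. This leaves at most $m^2+1$ pieces from a pair's clock and $2m^2+1$ from the clock of all three bidders. Lemma 1(b) gives $\kappa=O(m^4)$.

*Rounds.* Each clock makes at most $C(K)\le2M$ moves. A pair's final vector supports a partition at non-negative surpluses, so $q^K(G)\le2M$. Stage 2 thus makes at most $3\bar q(G)\le18M$ adjustments. ∎

De Vries et al. (2007, Theorem 5) show that a PD auction can always give one chosen bidder his VCG payoff. For GS valuations this can be done with compact prices, whatever the number of bidders.

**Theorem 2** *Let $n\ge2$ and fix $j\in N$. On the integer-valued GS domain, there is an ascending auction of complexity $O(nm^4)$ that charges its final prices, assigns the objects efficiently, and charges bidder $j$ his VCG payment.*

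**Proof** Run the $(N\setminus j)$-clock from zero, and then the $N$-clock from the vector $q^\circ$ at which the first clock stops. Bidders other than $j$ face the current item prices throughout, so they report $D_i(q)$. Bidder $j$ faces zero prices during the first clock, and afterwards the maximum of the tariffs $\tau_j^{N,q}$ visited so far.

These tariffs depend only on $C(N\setminus j)$ and on $e_i$ for $i\ne j$, all of which the auctioneer knows. The first of them is $q^\circ(S)\ge0$. By (4) and Lemma 4(a), Lemma 5 applies to $j$, so the covers can be read from the reports. The outcome and the count of pieces follow as in Theorem 1. ∎

### 3.4 An Example

Let $G=\{a,b\}$. Bidder 1 is additive with value 10 per object, and Bidder 2 values every non-empty bundle at 8. The clock passes through $q=(r,r)$ for $r=0,\dots,8$, where $e_1=2r$ and $e_2=r$. Bidder 2 faces $r|S|$, while Bidder 1 faces $\max\{0,\,r|S|-r\}$. At $r=8$ Bidder 2 is willing to take nothing. Bidder 1 receives both objects for his VCG payment of 8, although their Walrasian price is at least 16.

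Personalized item prices could not end at this payment. One of Bidder 1's two prices, say that of $a$, would have to stay at or below 4. His reports would then be the same if he valued $a$ at 5, in which case it is inefficient to give him $a$. Mishra (2004) obtains this kind of conclusion for primal-dual auctions.

## 4 Necessity of Complex Prices

We now show that Theorem 1 does not extend to five bidders, and that Theorem 2 does not extend to two designated bidders.

**Theorem 3** *There are constants $c>0$ and $m_0$ such that the following holds for all $n\ge5$ and $m\ge m_0$. Consider an ascending auction on the domain of GS profiles with integer values at most $20m$. Suppose that on every profile, the payments of Bidders 4 and 5 are within $cm$ of their payments in some VCG outcome. Then $\kappa\ge2^{cm}$.*

The idea is as follows. Bidders 1, 2 and 3 each want objects in a separate market. Bidder 4 outbids Bidder 1, and Bidder 5 outbids Bidders 2 and 3. Each of the three losers may have a fallback demand in another market, which stays invisible until his surplus is nearly gone. The fallback demands of some losers determine which bundle of another loser enters a winner's VCG payment.

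Some loser's surplus must run low first. At that moment exponentially many of his bundles could still matter, and a simple list must have overpriced most of them. Since prices cannot fall, their values can no longer be learned.

### 4.1 The Valuations

Let $u=\lfloor m/(3\cdot10^7)\rfloor\ge1$ and $g=10^7u$; we make no attempt to optimize constants. Fix disjoint markets $G_1,G_2,G_3\subseteq G$, each of size $g$. All other objects are worthless, and all bidders beyond the fifth have the zero valuation. Bidders 4 and 5 always have
$$v_4(S)=30\,|S\cap G_1|,\qquad v_5(S)=30\,|S\cap(G_2\cup G_3)|.$$

Table 2 lists the parameters of the other three bidders. We also set $R_i=g-s_i$.

| Bidder $i$ | $h_i$ | $s_i$ | $x_i=s_i-5u$ | $\Delta_i=9x_i-19u$ |
|---|---|---|---|---|
| 1 | $70u$ | $100u$ | $95u$ | $836u$ |
| 2, 3 | $50u$ | $70u$ | $65u$ | $566u$ |

Table 2: Parameters of the losing bidders.

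These numbers are chosen so that
$$s_1=h_2+h_3,\qquad s_2=s_3=h_1,\qquad \Delta_i>10h_i. \tag{7}$$

For the rest of this subsection we fix $i\in\{1,2,3\}$ and omit the subscript on the parameters.

**Lemma 6** *There is a family $\mathcal B_i$ of at least $2^{u/25}$ subsets of $G_i$, each of size $s$, in which every member has at most $u$ objects in the union of any 50 or fewer other members.*

**Proof** Let $k=\lceil u/50\rceil$. The fraction of $s$-subsets of $G_i$ that meet a given one in at least $k$ objects is at most
$$\binom sk\Big(\frac sg\Big)^k\le\Big(\frac{3s^2}{kg}\Big)^k\le4^{-k}.$$
So a maximal family with pairwise intersections of size at most $k-1<u/50$ has at least $4^k\ge2^{u/25}$ members. ∎

Fix a subfamily $\mathcal O_i\subseteq\mathcal B_i$, to be chosen in Section 4.2. For $T\subseteq G_i$ and $\mathcal J\subseteq\mathcal O_i$, define

$$\varphi_{\mathcal J}(T)=R-x|\mathcal J|+\Big|T\cap\bigcup\mathcal J\Big|,\qquad \rho(T)=\min\Big\{|T|,\ \min_{|\mathcal J|\le25}\varphi_{\mathcal J}(T)\Big\}.$$

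The empty family is allowed and gives $\varphi_\emptyset=R$. This is a dual form of the construction of Balcan and Harvey (2018), with different parameters. For $B\in\mathcal B_i$, write $\bar B=G_i\setminus B$, a set of size $R$.

**Lemma 7** *(a) The function $\rho$ is a matroid rank function.*

*(b) Let $B\in\mathcal B_i$, and let $T\subseteq G_i$ satisfy $|T\cap B|\le3u$ and $|\bar B\setminus T|\le3u$. Then $\rho(T)=R-x+|T\cap B|$ if $B\in\mathcal O_i$, and $\rho(T)=\min\{|T|,R\}$ otherwise.*

**Proof** (a) Since $R\ge25x$, we have $\rho(\emptyset)=0$. Adding an object raises each term of the minimum, and hence $\rho$, by zero or one. It remains to prove submodularity.

First, $\rho\le\varphi_{\mathcal J}$ holds also when $26\le|\mathcal J|\le50$. In that case Lemma 6 gives
$$\Big|\bigcup\mathcal J\Big|\ge|\mathcal J|(x+4u)\ge x|\mathcal J|+s,$$
and so $|T|\le g-|\bigcup\mathcal J|+|T\cap\bigcup\mathcal J|\le\varphi_{\mathcal J}(T)$.

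Now take $T,T'\subseteq G_i$. If $\rho(T)=|T|$, then
$$\rho(T\cap T')+\rho(T\cup T')\le|T\cap T'|+\rho(T')+|T\setminus T'|=\rho(T)+\rho(T').$$
The case $\rho(T')=|T'|$ is symmetric. Otherwise $\rho(T)=\varphi_{\mathcal J}(T)$ and $\rho(T')=\varphi_{\mathcal J'}(T')$ for families of size at most 25, and
$$\rho(T\cap T')+\rho(T\cup T')\le\varphi_{\mathcal J\cup\mathcal J'}(T\cap T')+\varphi_{\mathcal J\cap\mathcal J'}(T\cup T')\le\varphi_{\mathcal J}(T)+\varphi_{\mathcal J'}(T').$$
In the last inequality the constant terms agree, and each object is counted at least as often on the right as on the left.

(b) Let $|\mathcal J|\le25$, and suppose $\mathcal J'=\mathcal J\setminus\{B\}$ is non-empty. By Lemma 6, the set $\bar B\cap\bigcup\mathcal J'$ has at least $|\mathcal J'|(x+4u)$ objects. At most $3u$ of them lie outside $T$. Hence
$$\varphi_{\mathcal J}(T)-\varphi_{\mathcal J\cap\{B\}}(T)\ge4u|\mathcal J'|-3u>0.$$
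So only $\mathcal J=\emptyset$ and, when $B\in\mathcal O_i$, $\mathcal J=\{B\}$ matter. Finally, $R-x+|T\cap B|\le\min\{|T|,R\}$, because $x\ge3u$ and $|T|=R-|\bar B\setminus T|+|T\cap B|$. ∎

We use three kinds of valuation for bidder $i$. For $S\subseteq G$ put $T=S\cap G_i$, and define

$$
\begin{aligned}
v_i(S)&=9\rho(T)+\min\{|T|,R\},\\
w_{i,B}(S)&=9\rho(T)+\min\{|T|,\ R,\ R-u+|T\cap B|\} &&(B\in\mathcal O_i),\\
v_i^Y(S)&=v_i(S)+10\min\{|S\cap(G_i\cup Y)|,\ h\} &&(Y\subseteq G\setminus G_i,\ |Y|=h).
\end{aligned}
$$

The first is the base valuation. The second lowers it near $\bar B$. The third adds a fallback demand for $Y$. Say that $S$ **probes** $B\in\mathcal B_i$ if $|S\cap B|<u$ and $|\bar B\setminus S|<u$. Let $H_i=10(R_i-u)$.

**Lemma 8** *(a) All three valuations are GS. The marginal values of $v_i$ and $w_{i,B}$ lie in $[0,10]$, and those of $v_i^Y$ lie in $[0,20]$.*

*(b) We have $w_{i,B}\le v_i$, with equality on every bundle that does not probe $B$. Moreover $w_{i,B}(\bar B)=v_i(\bar B)-u$.*

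*(c) Let $S$ probe $B\in\mathcal B_i$. Then $v_i(S)\ge H$ if $B\notin\mathcal O_i$, and $v_i(S)\le H-\Delta$ if $B\in\mathcal O_i$.*

*(d) At any price list where $v_i$ has surplus greater than $10h$, the valuations $v_i$ and $v_i^Y$ have the same demand set.*

**Proof** We begin with (b). The term $R-u+|T\cap B|$ is below both $R$ and $|T|$ exactly when $S$ probes $B$. At $S=\bar B$ it equals $R-u$.

(a) The bounds on marginal values are immediate. The remarks after Fact 1 show that $v_i$ is GS. Applied on the ground set $G_i\cup Y$, they show that $v_i^Y$ is GS.

For $w_{i,B}$ it suffices to check (1) on $G_i$. If none of the sets in a given inequality probes $B$, the inequality is inherited from $v_i$. If one of them does, then all of them satisfy the hypothesis of Lemma 7(b), since they differ in at most three objects and $u+2\le3u$. On these sets $9\rho$ agrees with an affine function. The remaining summand is
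$$\min\big\{R,\ |T\cap B|+\min\{|T\cap\bar B|,\,R-u\}\big\},$$
which is the rank function of a truncated partition matroid. So the inequality holds.

(c) Apply Lemma 7(b). If $B\notin\mathcal O_i$, then $v_i(S)=10\min\{|T|,R\}\ge H$. If $B\in\mathcal O_i$, then $v_i(S)\le9(R-x+u)+R=H-\Delta$.

(d) We have $v_i^Y\le v_i+10h$, with equality when $|T|\ge h$. Prices are non-negative and $v_i(S)\le10|T|$, so every bundle demanded under $v_i$ has $|T|>h$. The two demand sets therefore coincide. ∎

Every valuation defined in this subsection takes integer values at most $60g\le20m$.

### 4.2 The Lower Bound

**Proof of Theorem 3** Consider an ascending auction on the stated domain whose complexity satisfies

$$2\cdot10^6(\kappa+2)<2^{u/25}. \tag{8}$$

We find two profiles with the same outcome on which the VCG payment of Bidder 4, or that of Bidder 5, differs by $u$. One of the two payments is then wrong by at least $u/2$. Since $u=\Theta(m)$, this proves the theorem.

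*Step 1: choosing the families $\mathcal O_i$.* For a budget set $Z$ of the auction, let $\mathcal T_i(Z)$ be the set of $B\in\mathcal B_i$ probed by some bundle in $Z$. This does not depend on $\mathcal O_i$.

Choose $\mathcal O_i$ uniformly at random among the subsets of $\mathcal B_i$. A fixed family with at least $\kappa+2$ members lies inside $\mathcal O_i$ with probability at most $2^{-\kappa-2}$, and there are $2^\kappa$ budget sets. Also $|\mathcal O_i|\ge|\mathcal B_i|/2$ with probability at least $1/2$. We can therefore fix $\mathcal O_i$ so that $|\mathcal O_i|\ge|\mathcal B_i|/2$ and, for every budget set $Z$,

$$\mathcal T_i(Z)\subseteq\mathcal O_i\ \Longrightarrow\ |\mathcal T_i(Z)|<\kappa+2. \tag{9}$$

*Step 2: the first surplus to run low.* Let $v$ be the profile of base valuations, $P$ its price path, and $\pi_i(t)$ bidder $i$'s surplus at time $t$. Each $\pi_i$ is non-increasing and right-continuous, with values in $[0,v_i(G)]$.

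Let $t^*$ be the first time at which $\pi_i\le10h_i$ for some $i\in\{1,2,3\}$, and let $j$ be such a bidder. If there is no such time, set $t^*=1$ and $j=1$. For each $t$, consider the budget set
$$Z_t=\{S: P_j(t)(S)<H_j-\pi_j(t)\}.$$
Every $S\in Z_t$ has $v_j(S)\le\pi_j(t)+P_j(t)(S)<H_j$. Lemma 8(c) gives $\mathcal T_j(Z_t)\subseteq\mathcal O_j$, and so $|\mathcal T_j(Z_t)|<\kappa+2$ by (9).

The *checkpoints* are $t^*$ and, for each integer $k\ge0$, the first time (if any) at which $\pi_j\le v_j(G)-k\Delta_j$. Since $v_j(G)\le10g$ and $\Delta_j>500u$, there are fewer than $10^6$ checkpoints. By (8), there exists $B\in\mathcal O_j$ such that

$$B\notin\mathcal T_j(Z_{t'})\quad\text{for every checkpoint } t'. \tag{10}$$

*Step 3: making $B$ matter.* Define a profile $v'$ as follows; the sizes match by (7).

- If $j=1$, split $B$ into halves $Y_2,Y_3$ and replace $v_2,v_3$ by $v_2^{Y_2},v_3^{Y_3}$.
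- If $j\in\{2,3\}$, replace $v_1$ by $v_1^B$.

Bidder $j$'s valuation is unchanged. By Lemma 8(d), $v'$ agrees with $v$ at all times before $t^*$. By (A1), its path $P'$ coincides with $P$ on $[0,t^*]$. Let $\pi'_j(t)$ be bidder $j$'s surplus along $P'$.

*Step 4: along $P'$, bidder $j$ never demands a bundle that probes $B$.* For every $t$ there is a checkpoint $t'\le\min\{t,t^*\}$ with

$$\pi_j(t')<\pi'_j(t)+\Delta_j. \tag{11}$$

If $t\le t^*$, take the checkpoint for the largest $k$ with $\pi_j(t)\le v_j(G)-k\Delta_j$. If $t>t^*$, take $t'=t^*$, and use $\pi_j(t^*)\le10h_j<\Delta_j$ together with $\pi'_j(t)\ge0$.

Suppose $S$ probes $B$ and is demanded at time $t$. By monotonicity of prices, Lemma 8(c) and (11),
$$P_j(t')(S)\le P'_j(t)(S)=v_j(S)-\pi'_j(t)\le H_j-\Delta_j-\pi'_j(t)<H_j-\pi_j(t').$$
Thus $S\in Z_{t'}$, contradicting (10).

*Step 5: two indistinguishable profiles.* Obtain $v''$ from $v'$ by replacing $v_j$ with $w_{j,B}$. By Lemma 8(b) and Step 4, this only lowers the values of bundles that are never demanded along $P'$. So $v''$ agrees with $v'$ at all times, and by (A2) the two profiles have the same outcome.

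It remains to compute their VCG payments. Let $w$ denote bidder $j$'s valuation, either $v_j$ or $w_{j,B}$. The losers' marginal values are at most 20. Hence in any coalition, every efficient assignment gives $G_1$ to Bidder 4 if he is present, and $G_2\cup G_3$ to Bidder 5 if he is present.

Suppose $j=1$. Bidder 4's VCG payment is the largest value that Bidders 1, 2 and 3 can obtain from $G_1$. On subsets of $G_1$, Bidders 2 and 3 are additive, with value 10 for each object of $Y_2$ and $Y_3$ respectively. Bidder 1's marginal values are at most 10, so it is optimal to give $B$ to the other two. The payment is $10|B|+w(\bar B)$.

Suppose $j\in\{2,3\}$, and let $l$ be the other member of $\{2,3\}$. On subsets of $G_2\cup G_3$, Bidder 1's value is $10|S\cap B|$. The same reasoning shows that Bidder 5's VCG payment is $10|B|+w(\bar B)+v_l(G_l)$.

In either case, Lemma 8(b) shows that the payments under $v'$ and $v''$ differ by $u$. ∎

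**Corollary 1** *For every $n\ge5$, the least complexity of an ascending auction that yields a VCG outcome on all integer-valued GS profiles is $2^{\Theta(m)}$. In particular, the lists of such an auction cannot all be polynomials of degree $o(m)$ in the bundle's indicator vector, cannot all come from a fixed formula of maxima and minima of $2^{o(m)}$ affine functions, and cannot all be encoded in $2^{o(m)}$ bits.*

**Proof** The PD auction yields a VCG outcome on this domain and has $\kappa\le2^m$. The rest follows from Theorem 3 and Lemma 1, since polynomials of degree $o(m)$ span a space of dimension $2^{o(m)}$. ∎

## 5 Conclusion

Under gross substitutes, item prices are enough to find an efficient assignment. What it takes to find the Vickrey payments along one ascending path depends on the number of bidders. For two or three, the bundle prices of the PD auction can be replaced by $O(m^2)$ affine pieces. For five or more, no language of subexponential complexity works, with or without discounts.

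We have not settled the case of four bidders. The Tariff Auction relies on every marginal economy being a pair, while the lower bound combines the fallback demands of two losers against a third, as in (7). Two further limits should be noted. Theorem 1 makes the prices compact but, like the PD auction, collects entire demand sets. Theorem 3 is asymptotic with a very small constant $c$, and the best exponent is unknown.
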